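# Bayesian Posterior Contraction for a Severely Ill-posed Cauchy Problem with an Unknown Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cauchy problem for the Laplace and Helmholtz equations, in any dimension, when the inaccessible boundary and the values of the solution on it are both unknown. The data are a single noisy measurement, possibly on a small part of the accessible boundary. The model is not identifiable, since every boundary closer than the true one explains the data exactly. We show that, with a Gaussian prior on the boundary values, the posterior nevertheless finds the true boundary if and only if it is a natural boundary of the solution in a quantitative sense. This holds for almost every truth. Under a uniform version of the condition we determine the minimax rates at noise level $n^{-1/2}$ and show that the posterior attains them. They are $\ln\ln n/\ln n$ for the boundary and $(\ln\ln n/\ln n)^{\gamma\wedge1}$ for boundary values in $C^\gamma$. The main tool is a domain monotonicity inequality for the determinant in the density of the posterior with respect to the prior.

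## 1 Introduction

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^p$, $p\ge1$, let $S$ be a positive function on $\mathbb T$, and let $v$ solve
$$\Delta v+k^2v=0\ \text{ in }\{0<y<S(x)\},\qquad \partial_yv(x,0)=0,\qquad v(x,S(x))=u(x).\tag{1.1}$$
We wish to recover both $S$ and $u$ from one noisy observation of $v(\cdot,0)$. If $S\equiv s$ is a known constant, the problem is linear and severely ill-posed, with singular values of order $e^{-s|j|}$. If $S$ is unknown, uniqueness fails at every truth: for any $S'<S$, the pair $(S',v(\cdot,S'))$ produces the same data.

Posterior contraction for severely ill-posed problems was established in [12] for the heat equation. Agapiou, Stuart and Zhang [2] treated commuting operators with general exponential decay, and their example is a planar version of (1.1) with $S\equiv1$. They obtained the rate $(\ln n)^{-\gamma}$ for a truth of smoothness $\gamma$, observed that $s$ does not enter it, and proved that the posterior is equivalent to the prior. For non-conjugate priors see [11, 21], and for non-commuting operators see [1, 17]. All of these papers take the operator as known. Unknown operators are treated in [23], using a separate observation of the operator, and in [16], for a scalar parameter that is assumed identifiable. For a Sobolev Robin coefficient on a known hidden boundary, [20] gives a logarithmic rate with an unspecified exponent. Joint Bayesian recovery of that coefficient and the boundary is studied numerically in [18].

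On the deterministic side, an unknown boundary is determined with logarithmic stability when it carries a known homogeneous boundary condition [3]. The range test [19, 14] dispenses with that knowledge. It reconstructs an obstacle from exact data, provided the solution does not continue analytically across its boundary. The idea of locating a boundary as a barrier to continuation comes from that work. Its scalar counterpart, reading $s$ off the decay of a spectrum, is used in geophysics [22] and in deconvolution [6].

We prove that Bayes' rule locates this barrier by itself, and does so at the optimal rate. Our starting point is the equivalence theorem of [2]. The density of the posterior contains a determinant, which is only a normalizing constant when $S$ is known. When $S$ is unknown it is an Occam factor in the sense of [15], and such factors are known to help in blind deblurring [13, 7]. We show that it pushes the boundary outwards with a pressure of order $(\ln n)^{p+1}$ at every point, until the singularities of the solution stop it. To our knowledge, neither posterior consistency nor the minimax rates were previously known for this problem.

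Section 2 describes the model. In Section 3 we characterize the posterior and prove the determinant inequality, Theorem 3.2. Section 4 contains the main results: a necessary and sufficient condition for consistency in Theorem 4.1, contraction rates in Theorem 4.3, and matching lower bounds in Theorem 4.4. They are discussed in Remark 4.5, and the technical lemmas, which do not depend on any of the theorems, close that section. In Section 5 we give a planar example in which consistency fails and the posterior solves an extremal problem for the conformal modulus.

## 2 Notation and Problem Setting

### 2.1 Notation

Let $\{\varphi_j\}_{j\in\mathbb Z^p}$ be the real trigonometric orthonormal basis of $L^2(\mathbb T)$. Put $\langle j\rangle=(1+|j|^2)^{1/2}$ and $\Lambda_j=(|j|^2-k^2)^{1/2}$. The norm of $H^t(\mathbb T)$ is given by $\|u\|_t^2=\sum\langle j\rangle^{2t}u_j^2$. Throughout, $n$ is large and
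$$J=\ln n,\qquad h=\frac{\ln J}{J}.$$
The letters $M$ and $c$ denote large and small positive constants. They may change between lines, and do not depend on $n$ or on the profiles $S$ under consideration.

Points of $\mathbb T\times\mathbb R$ are written $z=(x,y)$, and $\|v\|_U$ is the norm of $L^2(U)$. A *solution* is a real solution of $\Delta v+k^2v=0$. We reflect (1.1) in $y=0$ and set $\Omega_S=\{|y|<S(x)\}$. The *depth* of $z$ in $\Omega_S$ is $S(x)-|y|$. A *field* is a solution that is even in $y$, and $\mathcal B_S$ is the Hilbert space of fields in $L^2(\Omega_S)$.

If $v$ is a solution, then $e^{kt}v(z)$ is harmonic in $(z,t)$. Hence, for $r\le1$ and every multi-index $\mathbf a$,
$$|\partial^{\mathbf a}v(z)|\le M\,|\mathbf a|!\,(M/r)^{|\mathbf a|}\,r^{-(p+1)/2}\|v\|_{B(z,r)}.\tag{2.1}$$

### 2.2 Bayesian setting and informal description of the posterior

Write $\mathcal E_Su$ for the field on $\Omega_S$ with boundary values $u$. Let $\mathcal O$ be a linear observation operator with values in a separable Hilbert space $Y$, and put $\mathcal Rv=\mathcal O(v(\cdot,0))$ and $\mathcal L_S=\mathcal R\mathcal E_S$. The data are
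$$d=\mathcal L_Su+n^{-1/2}\xi,$$
where $\xi$ is white noise on $Y$. The prior on $(S,u)$ is $\Pi\otimes N(0,\tau^2\mathcal C_0)$, with $\mathcal C_0=(I-\Delta)^{-\alpha}$. We denote the posterior by $\mu^d$ and its $S$-marginal by $\Pi^d$. Define
$$\Phi_S(u)=\tau^{-2}\|u\|_\alpha^2+n\|\mathcal L_Su\|^2-2n\langle d,\mathcal L_Su\rangle,\qquad \mathcal I_n(S)=\ln\det(I+n\tau^2\mathcal L_S\mathcal C_0\mathcal L_S^*).$$
Integrating out $u$ gives
$$\Pi^d(dS)\propto\exp\big(-\tfrac12\mathcal I_n(S)-\tfrac12\min\Phi_S\big)\,\Pi(dS).\tag{2.2}$$

To see how the two terms compete, take $S\equiv s$, $k=0$ and $\mathcal O=I$. With $l_j=1/\cosh(s|j|)$,
$$\min\Phi_s=-\sum_j\frac{n^2d_j^2l_j^2}{nl_j^2+\tau^{-2}\langle j\rangle^{2\alpha}},\qquad \mathcal I_n(s)\approx\sum_j(J-2s|j|)_+\approx c_pJ^{p+1}s^{-p}.$$
The first expression increases with $s$. Joint Tikhonov minimization over $(s,u)$ therefore returns the smallest permitted $s$, whatever the data. It is the determinant that favours larger domains.

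We study the posterior when the data come from a fixed pair $(S^\dagger,u^\dagger)$, and write $v^\dagger=\mathcal E_{S^\dagger}u^\dagger$.

### 2.3 Model assumptions

The following assumption is in force throughout.

**Assumption 2.1.** Let $0<s_-<s_+$, $0\le k<\pi/(2s_+)$, $R>0$ and $\alpha>p/2$, and let $\kappa\ge\alpha+p+2$ be an integer.

1. $\Pi$ is a Borel probability measure on the compact convex subset of $C(\mathbb T)$ given by
$$\mathcal S=\{S:\ s_-\le S\le s_+,\ \|\partial^{\mathbf a}S\|_\infty\le R\text{ for }1\le|\mathbf a|\le\kappa\}.$$
Moreover $S^\dagger\in\mathcal S$ and $u^\dagger\in L^2(\mathbb T)$.
2. For some $\beta\ge0$ and some set $\omega\subset\mathbb T$ of positive measure, $c\|f\|_{L^2(\omega)}\le\|\mathcal Of\|\le M\|f\|_\beta$.
3. The scale $\tau=\tau(n)$ satisfies $\tau^2J^{p+1}\to\infty$ and $\tau\le J^M$.

Item 2 covers measurements on $\omega$ alone. After whitening, it also covers coloured noise as in [2].

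Let $\mathcal S'$ be defined like $\mathcal S$, with $s_-$ replaced by $s_0=s_-^2/(2s_+)$. The first Dirichlet eigenvalue of $\Omega_S$ is at least $(\pi/2s_+)^2>k^2$. Standard elliptic theory [10, 8] therefore shows that $\mathcal L_Su$ is continuous in $(S,u)$ and that, for non-integer $\gamma\in(0,\alpha)$,
$$\|\mathcal E_Su\|_{\Omega_S}\le M\|u\|_0,\quad \|\mathcal E_Su\|_{H^{\alpha+1/2}(\Omega_S)}\le M\|u\|_\alpha,\quad \|\mathcal E_Su\|_{C^\gamma(\overline\Omega_S)}\le M\|u\|_{C^\gamma}.\tag{2.3}$$

We use two properties of the truth. Neither refers to the prior or to the observation operator.

**Definition 2.2.** A point $z_0$ of the graph of $S^\dagger$ is *soft* if there are a ball $B$ centred at $z_0$, a constant $A$, numbers $J_i\to\infty$ and solutions $v_i$ in $B$ such that
$$\sup_B|v_i|\le J_i^A,\qquad \limsup_i\,J_i^{-1}\ln\sup_K|v_i-v^\dagger|<0\quad\text{for every compact }K\subset B\cap\Omega_{S^\dagger}.$$

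A point across which $v^\dagger$ continues analytically is soft. Other soft points arise from an extreme form of Ostrowski overconvergence. For example, let $p=1$ and $k=0$, let $S^\dagger$ be constant, and let $u^\dagger=\sum N_i^{-1}\cos N_ix$ with $N_{i+1}\ge e^{N_i}$. The graph is a natural boundary by Hadamard's gap theorem, yet the partial sums show that all its points are soft.

**Definition 2.3.** Let $\nu>0$ be small. The pair $(S,u)$ is *$\nu$-rough* if, for every $x_0\in\mathbb T$, $0<t\le\nu$ and integer $q\ge\ln(1/t)$, there is a point $z=(x,y)$ with $|x-x_0|\le t$ and $t\le S(x)-y\le2t$ at which
$$|\partial_y^q\mathcal E_Su(z)|\ge q!\,(\nu/t)^q.$$

Thus the Cauchy–Hadamard formula, stopped at order $\ln(1/t)$, detects a boundary at distance $t$. The condition plays a role like that of self-similarity for confidence bands [9]. Proposition 4.2 shows that it is typical.

## 3 Characterization of the Posterior

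A field $v\in\mathcal B_{s_0}$ with $f=v(\cdot,0)$ satisfies
$$v=\sum_jf_j\cosh(\Lambda_jy)\varphi_j(x),\qquad\sum_je^{s_0|j|}f_j^2\le M\|v\|^2_{\Omega_{s_0}}.\tag{3.1}$$
Splitting the sum at $|j|=MJ$, we obtain a decomposition of operators on $\mathcal B_{s_0}$:
$$\mathcal R=\mathcal R_0+\mathcal R_1,\qquad\operatorname{rank}\mathcal R_0\le MJ^p,\qquad\|\mathcal R_1\|_{HS}\le n^{-2}.\tag{3.2}$$
In particular $\mathcal R^*\xi\in\mathcal B_{s_0}$ almost surely, so $\Phi_S(u)$ is defined for all $(S,u)$ simultaneously. The cost of explaining the noiseless data with the profile $S$ is measured by
$$Q_S(u)=\tau^{-2}\|u\|_\alpha^2+n\|\mathcal R(\mathcal E_Su-v^\dagger)\|^2,\qquad\mathcal Q_n(S)=\inf_uQ_S(u).$$

**Theorem 3.1.** *(i) The posterior is equivalent to the prior, and $\Pi^d$ is given by (2.2). Given $S$, the posterior law of $u$ is $N(m_S,\mathcal C_S)$, where $m_S$ minimizes $\Phi_S$ and $\mathcal C_S^{-1}=\tau^{-2}\mathcal C_0^{-1}+n\mathcal L_S^*\mathcal L_S$.*

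*(ii) There are events, depending only on $\xi$ and with probability tending to one, on which the following holds. For every Borel set $\mathcal N\subset\mathcal S$ with $\Pi(\mathcal N)>0$, the profiles $S$ satisfying*
$$\mathcal I_n(S)+\tfrac12Q_S(m_S)\le\sup_{\mathcal N}\big(\mathcal I_n+\tfrac32\mathcal Q_n\big)-2\ln\Pi(\mathcal N)+MJ^p\tag{3.3}$$
*have posterior probability at least $1-e^{-J^p}$. The constant is uniform over bounded sets of $u^\dagger$ in $L^2$.*

*Proof.* The likelihood $\exp(n\langle d,\mathcal L_Su\rangle-\frac n2\|\mathcal L_Su\|^2)$ is positive and finite. Completing the square in the singular basis of $\mathcal L_S\mathcal C_0^{1/2}$ gives (i).

For (ii), let $P$ be the projection onto the range of $\mathcal R_0$. By (3.2), with probability tending to one we have $\|P\xi\|^2\le MJ^p$ and $\|\mathcal R_1^*\xi\|\le n^{-1}$. Then, for all $v\in\mathcal B_{s_0}$,
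$$\sqrt n\,|\langle\xi,\mathcal Rv\rangle|\le MJ^{p/2}\sqrt n\,\|\mathcal Rv\|+2n^{-1/2}\|v\|_{\Omega_{s_0}}.$$
Take $v=\mathcal E_Su-v^\dagger$, so that $\sqrt n\|\mathcal Rv\|\le Q_S(u)^{1/2}$ and $\|v\|_{\Omega_{s_0}}\le M(1+\tau Q_S(u)^{1/2})$. We have $\Phi_S(u)=Q_S(u)-2\sqrt n\langle\xi,\mathcal Rv\rangle+C$, where $C$ does not depend on $(S,u)$. Hence
$$\tfrac12Q_S(m_S)-MJ^p\le\min\Phi_S-C\le\tfrac32\mathcal Q_n(S)+MJ^p.$$
Use the left inequality in the numerator of (2.2), and the right one on $\mathcal N$ in the normalizing integral. ∎

The next theorem says that removing volume from the domain increases $\mathcal I_n$ in proportion to the volume removed, wherever this is done.

**Theorem 3.2.** *For all $S,S'\in\mathcal S$ we have $0\le\mathcal I_n(S)\le MJ^{p+1}$ and*
$$\mathcal I_n(S')-\mathcal I_n(S)\ge J^{p+1}\big(c\|S-S'\|_{L^1}-M\|(S'-S)_+\|_\infty-Mh\big).\tag{3.4}$$

*Proof. Step 1: a change of norm.* For an operator $F$ from a Hilbert space into $\mathcal B_{s_0}$ with $\|F\|\le J^M$, put $D(F)=\sum_i\ln(1+\sigma_i^2)$, where $\sigma_i$ are the singular values of $\sqrt n\mathcal RF$. By (3.2), the indices $i>MJ^p$ contribute at most $1$. Thus $D(F)\le MJ^{p+1}$. Since $\mathcal I_n(S)=D(\tau\mathcal E_S|_{H^\alpha})$, the first claim follows.

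If $\|\sqrt n\mathcal R(F_1-F_2T)\|\le1$, the singular values satisfy $\sigma_i^{(1)}\le\|T\|\sigma_i^{(2)}+1$. Therefore
$$D(F_1)\le D(F_2)+MJ^p\ln(2+\|T\|).\tag{3.5}$$

Let $\eta=A/J$, with $A$ a constant chosen below. For $S\in\mathcal S'$, give $\mathcal B_S$ the equivalent norm
$$|v|_S^2=\|v\|^2_{\Omega_S}+\|v\|^2_{\Omega_{S-\eta}},$$
and let $\widetilde{\mathcal I}_n(S)$ be the value of $D$ at the restriction map $\mathcal B_S\to\mathcal B_{s_0}$. Applying (3.5) with $T=\tau\mathcal E_S$ gives
$$\mathcal I_n(S)\le\widetilde{\mathcal I}_n(S)+MJ^{p+1}h.\tag{3.6}$$

For the reverse direction, let $\delta=\|S-S'\|_\infty+h$ be small and let $T$ be the map of Lemma 4.9. By (2.1) and $\delta\ge h$, the operator $v\mapsto\tau^{-1}(Tv)(\cdot,S')$ from $\mathcal B_S$ to $H^\alpha$ has norm at most $e^{MJ\delta}$. Composing it with $\tau\mathcal E_{S'}$ returns $Tv$. So (3.5) gives
$$\widetilde{\mathcal I}_n(S)\le\mathcal I_n(S')+MJ^{p+1}(\|S-S'\|_\infty+h).\tag{3.7}$$

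*Step 2: monotonicity.* We claim that, for $S'\le S$ in $\mathcal S'$,
$$\widetilde{\mathcal I}_n(S')-\widetilde{\mathcal I}_n(S)\ge cJ^{p+1}\|S-S'\|_{L^1}.\tag{3.8}$$
Both sides are additive along the segment from $S$ to $S'$, so we may assume $S-S'\le\eta$. The set $U=\Omega_{S-\eta}\setminus\Omega_{S'-\eta}$ then has volume $2\|S-S'\|_{L^1}$, and its points have depth between $\eta$ and $2\eta$ in $\Omega_S$.

Let $e_z\in\mathcal B_S$ represent evaluation at $z$, and put $E=\int_Ue_z\otimes e_z\,dz$. The quadratic form of $E$ is $\|v\|_U^2$, so $0\le E\le\frac12$. The restriction $\iota:\mathcal B_S\to\mathcal B_{S'}$ satisfies $\iota^*\iota\le I-E$. Thus $\iota(I-E)^{-1/2}$ is a contraction, and $\iota(I+E)\iota^*\le I$. Writing $\mathcal R_S$ for $\mathcal R$ acting on $\mathcal B_S$, we get
$$\mathcal R_{S'}\mathcal R_{S'}^*\ge\mathcal R_S(I+E)\mathcal R_S^*.$$

Put $W=(I+n\mathcal R_S\mathcal R_S^*)^{-1/2}\sqrt n\mathcal R_S$. Then $W^*W=I-(I+n\mathcal R_S^*\mathcal R_S)^{-1}\le I$, and
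$$\widetilde{\mathcal I}_n(S')-\widetilde{\mathcal I}_n(S)\ge\ln\det(I+WEW^*)\ge\tfrac12\operatorname{Tr}(WEW^*)=\tfrac12\int_U\big(K(z)-K_n(z)\big)\,dz,$$
where
$$K(z)=\sup\{v(z)^2:|v|_S\le1\},\qquad K_n(z)=\sup\{v(z)^2:|v|_S^2+n\|\mathcal Rv\|^2\le1\}.$$
On $U$, Lemma 4.8 gives $K\ge c\eta^{-p-1}$ and Lemma 4.7 gives $K_n\le M\eta^{-p-1}e^{-cA}$, with constants independent of $A$. Fix $A$ so large that $K_n\le K/2$. This proves (3.8).

*Step 3: conclusion.* Let $\lambda=\|(S'-S)_+\|_\infty$. If $\lambda$ exceeds a small fixed constant, (3.4) follows from the first claim of the theorem. Otherwise $S''=S'-\lambda$ belongs to $\mathcal S'$ and $S''\le S$. Apply (3.6) to $S$, then (3.8) to $S''\le S$, and finally (3.7) to the pair $(S'',S')$. ∎

## 4 Posterior Contraction

We call $\Pi^d$ *consistent* if $\Pi^d\{\|S-S^\dagger\|_\infty>t\}\to0$ in probability for every $t>0$.

Fix $r_0\le\min(s_0/4,1/2)$ with $2kr_0\le1$ and $pRr_0\le1$. At each point of the graph of any $S\in\mathcal S'$, the two tangent balls of radius $r_0$ lie respectively above the graph and inside $\Omega_S$.

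**Theorem 4.1 (Consistency).** *Let $\tau$ be fixed. Suppose that the support of $\Pi$ contains $S^\dagger+\phi$ for all $\phi$ in a neighbourhood of zero in $C^\infty(\mathbb T)$. Then $\Pi^d$ is consistent if and only if the graph of $S^\dagger$ has no soft point. If $v^\dagger$ continues analytically across some point of the graph, then $\Pi^d\{\|S-S^\dagger\|_\infty\le t\}\to0$ in probability for some $t>0$.*

*Proof. Sufficiency.* Fix a small $t>0$ and let $\mathcal N=\{\|S-(S^\dagger-2t)\|_\infty\le t\}$. For $S\in\mathcal N$ the function $v^\dagger(\cdot,S)$ fits the noiseless data exactly, so $\mathcal Q_n$ is bounded on $\mathcal N$. By (3.3) and (3.4), the posterior concentrates on
$$\mathcal F_n=\{S:\ \mathcal I_n(S)+\tfrac12\mathcal Q_n(S)\le\mathcal I_n(S^\dagger)+MtJ^{p+1}\},$$
where $M$ does not depend on $t$.

We claim that $\sup_{\mathcal F_n}\|(S-S^\dagger)_+\|_\infty\to0$. If not, there are $n_i\to\infty$ and $S_i\in\mathcal F_{n_i}$ converging to a profile $S$ with $S(x_0)>S^\dagger(x_0)$ for some $x_0$. Put $J_i=\ln n_i$. Since $\mathcal Q_{n_i}(S_i)\le MJ_i^{p+1}$, there are fields $v_i$ with
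$$\|v_i\|_{\Omega_{S_i}}+\sqrt{n_i}\,\|\mathcal R(v_i-v^\dagger)\|\le J_i^M.\tag{4.1}$$
Lemma 4.7, for the constant profile $s_0$, gives $|v_i-v^\dagger|\le e^{-cJ_i}$ on $\Omega_{s_0/2}$. Applying (4.7) along chains of balls gives a bound of the same form on each compact subset of the connected set $\Omega_{S\wedge S^\dagger}$. Hence $(x_0,S^\dagger(x_0))$ is soft, a contradiction.

Now (3.4) yields $\|S-S^\dagger\|_{L^1}\le Mt+o(1)$ on $\mathcal F_n$. Since $t$ is arbitrary and $L^1$ convergence in $\mathcal S$ implies uniform convergence, $\Pi^d$ is consistent.

*Necessity.* Let $z_0=(x_0,S^\dagger(x_0))$ be soft, with $B$, $A$, $J_i$ and $v_i$ as in Definition 2.2. We first reduce the exponent $A$. Take a small ball $B(a,r)\subset\Omega_{S^\dagger}$ tangent at $z_0$, with $B(a,2r)\subset B$. For small $\theta>0$ the $v_i$ are uniformly bounded on $B(a,(1-\theta)r)$. By (4.7), their norms on $B(a,(1+\theta)r)$ are $O(J_i^{MA\theta})$. Choosing $\theta$ small and shrinking $B$, we may assume that $\sup_B|v_i|\le J_i^{1/2}$ and $B\subset\{y>s_0\}$.

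Next we make the $v_i$ global. Let $\chi\in C_c^\infty(B)$ equal $1$ on a smaller concentric ball $B'$. Choose a smooth $\phi\ge0$ with $\phi(x_0)>0$ such that $S^\dagger+\phi-3t\in\operatorname{supp}\Pi$ for all small $t>0$, and
$$\{x\in\operatorname{supp}\phi,\ 0\le y-S^\dagger(x)\le\phi(x)\}\subset B'.$$
On $\Omega=\Omega_{S^\dagger+\phi-t}$, let $\tilde v_i$ be the even function equal to $\chi v_i+(1-\chi)v^\dagger$ for $y\ge0$. There
$$F_i:=(\Delta+k^2)\tilde v_i=2\nabla\chi\cdot\nabla(v_i-v^\dagger)+(v_i-v^\dagger)\Delta\chi.$$
The set $\overline\Omega\cap\operatorname{supp}\nabla\chi$ is compact in $B\cap\Omega_{S^\dagger}$, so $|F_i|\le e^{-c_tJ_i}$ on $\Omega$. Let $G$ be the fundamental solution (4.8). Then $w_i=\tilde v_i-G*(1_\Omega F_i)$ is a field on $\Omega$. It satisfies $|w_i|\le M_tJ_i^{1/2}$ on $\Omega$, and $|w_i-v^\dagger|\le Me^{-c_tJ_i}$ on $\Omega_{s_0}$.

Put $n_i=\lfloor e^{c_tJ_i}\rfloor$ and $\mathcal N=\{\|S-(S^\dagger+\phi-3t)\|_\infty\le t\}$. Testing with $w_i(\cdot,S)$ shows that $\mathcal Q_{n_i}\le M_t\ln n_i$ on $\mathcal N$. On the other hand, if $\|S'-S^\dagger\|_\infty\le t$, then (3.4) gives
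$$\mathcal I_n(S')-\sup_{\mathcal N}\mathcal I_n\ge J^{p+1}(c\|\phi\|_{L^1}-Mt-Mh).$$
Fix $t$ with $Mt<c\|\phi\|_{L^1}$. For large $i$, all these $S'$ violate (3.3) at $n=n_i$, so their posterior probability tends to zero along this sequence. If $v^\dagger$ continues across $z_0$, take each $v_i$ to be the continuation. Then $F_i=0$, and the argument applies to every large $n$. ∎

**Proposition 4.2.** *A $\nu$-rough pair has no soft point. Moreover, let $S\in\mathcal S$, $\bar u\in L^2$ and $u=\bar u+\sum\sigma_j\zeta_j\varphi_j$, where the $\zeta_j$ are independent standard normal variables, $\sum\sigma_j^2<\infty$ and $\sigma_j\ge\sigma\langle j\rangle^{-\kappa}$ with $\sigma>0$. Then $(S,u)$ is $\nu$-rough with probability at least $1-M_\sigma\nu$, where $M_\sigma$ does not depend on $S$, $\bar u$ or $(\sigma_j)$.*

In particular, for every $S^\dagger$ as in Theorem 4.1, consistency holds for almost every $u^\dagger$ under the prior or any of its translates.

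*Proof.* Suppose that $z_0$ is soft, and take a small interior tangent ball with $B(a,2r)\subset B$. Lemma 4.10, applied to $v_i$ with $J=J_i$ and $\lambda=r$, shows that the pair is not rough.

For the second claim, let $z=(x,S(x)-t)$ with $t$ small, and let $q\ge\ln(1/t)$. The variable $\partial_y^q\mathcal E_Su(z)$ is Gaussian. Let $w$ be the field of Lemma 4.8. By the Cauchy–Schwarz inequality, the standard deviation is at least
$$\frac{\sigma\,\partial_y^qw(z)}{\|w(\cdot,S)\|_\kappa}\ge c\sigma t^\kappa q!\,(c/t)^q\ge q!\,(c_\sigma/t)^q,$$
where we used $t\ge e^{-q}$. So the event $|\partial_y^q\mathcal E_Su(z)|<q!(2\nu/t)^q$ has probability at most $(2\nu/c_\sigma)^q$.

Let $t\le2\nu$ range over powers of $2$, and $x$ over a grid that is $t/2$-dense in $\mathbb T$. For each $q$ there are at most $Me^{pq}$ such pairs $(t,x)$ with $\ln(1/t)\le q$. For small $\nu$, the union of all these events has probability at most $M\sum_{q\ge1}(2e^p\nu/c_\sigma)^q\le M_\sigma\nu$. Off this union, Definition 2.3 holds: round $t$ up to a power of $2$ and take the nearest grid point. ∎

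We turn to rates. Fix a non-integer $\gamma\in(0,\alpha)$, constants $\rho,\nu>0$, and a set $\mathcal S_0\subset\mathcal S$ such that
$$\Pi\{\|S-(S^\dagger-2\delta)\|_\infty\le\delta\}\ge\exp(-M\delta^{-p})\qquad(S^\dagger\in\mathcal S_0,\ 0<\delta\le c).\tag{4.2}$$
Section 5 verifies this for uniform series priors. Put
$$\Theta=\{(S^\dagger,u^\dagger):\ S^\dagger\in\mathcal S_0,\ \|u^\dagger\|_{C^\gamma}\le\rho,\ (S^\dagger,u^\dagger)\text{ is }\nu\text{-rough}\}.$$

**Theorem 4.3 (Rate of Contraction).** *Let*
$$\delta_n=\max\big\{h,\ (\tau^2J^{p+1})^{-1/(1+2\alpha-2\gamma)}\big\},\qquad\epsilon_n=\delta_n^{\gamma\wedge1}+h^\alpha(\tau^2J^{p+1}\delta_n)^{1/2}.$$
*There is a constant $M$ such that*
$$\sup_\Theta\ \mathbb E\,\mu^d\big\{\|S-S^\dagger\|_{L^1}>M\delta_n\ \text{ or }\ \|u-u^\dagger\|_{L^1}>M\epsilon_n\big\}\to0.$$
*In particular,*
$$\delta_n=\frac{\ln\ln n}{\ln n},\qquad\epsilon_n\asymp\Big(\frac{\ln\ln n}{\ln n}\Big)^{\gamma\wedge1}$$
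*in each of the following cases: (a) $\tau=1$ and $1<\alpha-p/2\le\gamma$; (b) $\tau^2=J^{-p-1}h^{2\gamma-2\alpha-1}$.*

*Proof.* Write $\delta=\delta_n$, and note that $\delta\to0$.

*Step 1: localization.* Let $\mathcal N$ be the set in (4.2), take $S\in\mathcal N$, and put $g=v^\dagger(\cdot,S)$. By (2.3), $\|g\|_{C^\gamma}\le M$. Interior estimates for the harmonic function $e^{kt}v^\dagger\in C^\gamma$ give $|\partial^{\mathbf a}v^\dagger|\le M\delta^{\gamma-|\mathbf a|}$ on $\Omega_{S^\dagger-\delta}$ for $\gamma<|\mathbf a|\le\kappa$. Hence $\|g\|_\kappa\le M\delta^{\gamma-\kappa}$.

The part of $g$ with frequencies $\langle j\rangle\asymp2^i$ therefore has $L^2$ norm at most $M\min(2^{-i\gamma},2^{-i\kappa}\delta^{\gamma-\kappa})$. Summing gives $\|g\|_\alpha\le M\delta^{\gamma-\alpha}$, so
$$\mathcal Q_n(S)\le M\tau^{-2}\delta^{2\gamma-2\alpha}\le MJ^{p+1}\delta.$$
By (3.3), (3.4) and (4.2), the posterior concentrates on the profiles with
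$$\mathcal I_n(S)-\mathcal I_n(S^\dagger)+\tfrac12Q_S(m_S)\le MJ^{p+1}\delta.\tag{4.3}$$
Fix such an $S$ and put $v_S=\mathcal E_Sm_S$. Since $\mathcal I_n(S^\dagger)\le MJ^{p+1}$, we have
$$\|v_S\|_{\Omega_S}+\sqrt n\,\|\mathcal R(v_S-v^\dagger)\|\le J^M.\tag{4.4}$$

*Step 2: the boundary.* We first show that $S\le S^\dagger+Mh$. Suppose that $\theta=\min S^\dagger/S<1$, the minimum being attained at $x_0$. The profile $\theta S\in\mathcal S'$ lies below both $S$ and $S^\dagger$, and touches $S^\dagger$ at $x_0$. Let $B(a,r_0)\subset\Omega_{\theta S}$ be the ball tangent there.

Since $S-\theta S\ge(1-\theta)s_-$, the ball $B(a,r_0+c(1-\theta))$ lies in $\Omega_S$. By (4.4) and Lemma 4.7 in $\Omega_{\theta S}$, we have $\|v_S-v^\dagger\|_{B(a,r_0/4)}\le e^{-cJ}$. Lemma 4.10 gives $1-\theta\le Mh$, and hence $S\le S^\dagger+M_1h$ for a constant $M_1$.

Inserting this bound in (3.4) and comparing with (4.3), we obtain
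$$\|S-S^\dagger\|_{L^1}\le M\delta,\qquad\|m_S\|_\alpha^2\le M\tau^2J^{p+1}\delta.\tag{4.5}$$

*Step 3: the conditional mean.* Let $r=\lfloor\alpha\rfloor+1$ and $b_i=(-1)^{i+1}\binom ri$, so that $\sum_{i=1}^rb_i=1$. For a function $V$ on the line, Fourier inversion and the Cauchy–Schwarz inequality give $|V(0)-\sum b_iV(it)|\le Mt^\alpha\|V\|_{H^{\alpha+1/2}}$. Apply this, after extension, to $V(t)=\mathcal E_Sw(x,S(x)-t)$ on $(0,s_0)$, and integrate over $x$. By (2.3),
$$\Big\|w-\sum_{i=1}^rb_i\,\mathcal E_Sw(\cdot,S-it)\Big\|_0\le Mt^\alpha\|w\|_\alpha\qquad(0<rt<s_0).\tag{4.6}$$

Take $t=Ah$ with $A$ a large constant. By (4.4) and Lemma 4.7 in $\Omega_{S-M_1h}$, we have $|v_S-v^\dagger|\le J^{M-cA}\le h$ on the graphs of $S-it$, $1\le i\le r$. Also, by (2.3),
$$|v^\dagger(x,S(x)-it)-u^\dagger(x)|\le M\big(|S(x)-S^\dagger(x)|+h\big)^{\gamma\wedge1}.$$
Use (4.6) with $w=m_S$, together with (4.5) and Jensen's inequality. This gives $\|m_S-u^\dagger\|_{L^1}\le M\epsilon_n$.

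*Step 4: the conditional covariance.* Suppose that $\tau^{-2}\|w\|_\alpha^2+n\|\mathcal L_Sw\|^2\le1$. For $A$ large, Lemma 4.7 gives $|\mathcal E_Sw|\le J^{M-cA}\le\tau h^\alpha$ on the same graphs. So (4.6) yields $\|w\|_0\le M\tau h^\alpha$. This means that $\mathcal C_S\le M\tau^2h^{2\alpha}I$. Since also $\mathcal C_S\le\tau^2\mathcal C_0$,
$$\operatorname{Tr}\mathcal C_S\le M\tau^2\sum_j\min(h^{2\alpha},\langle j\rangle^{-2\alpha})\le M\tau^2h^{2\alpha-p}=o(\epsilon_n^2).$$
Chebyshev's inequality, conditionally on $S$, proves the main assertion. Cases (a) and (b) follow by substitution. ∎

**Theorem 4.4 (Lower Bound).** *Suppose that $\mathcal S_0$ contains a nondegenerate interval of constants and that $\nu$ is small enough, given the other parameters. There is $c>0$ such that, for all estimators $\hat S$ and $\hat u$,*
$$\liminf_n\sup_\Theta\mathbb P\big(\|\hat S-S^\dagger\|_{L^1}\ge ch\big)\ge\tfrac12,\qquad\liminf_n\sup_\Theta\mathbb P\big(\|\hat u-u^\dagger\|_{L^1}\ge ch^{\gamma\wedge1}\big)\ge\tfrac12.$$

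*Proof.* Let $s$ be interior to the interval. Put $N=AJ$ with $A$ large, and $\delta=\ln N/N\asymp h$. Define
$$\theta_j=\frac{\cosh((s-\delta)\Lambda_j)}{\cosh(s\Lambda_j)}\quad(|j|\le N),\qquad\theta_j=1\quad(|j|>N).$$
For $k<|j|\le N$ we have $e^{-\delta|j|}\le\theta_j\le1$, and for $3\le|j|\le N$ we have $\delta|j|\le\ln|j|$. Hence $c\langle j\rangle^{-1}\le\theta_j\le M$ for all $j$.

Choose $j_*$ with $|j_*|\asymp1/\delta$ if $\gamma<1$, and fixed with $|j_*|>k$ if $\gamma>1$. In both cases $1-\theta_{j_*}\ge c\delta|j_*|$. With independent standard normal $\zeta_j$, put
$$u^0=\sigma|j_*|^{-\gamma}\varphi_{j_*}+\sigma\sum_j\langle j\rangle^{1-\kappa}\zeta_j\varphi_j,\qquad u^1=\sum_j\theta_ju^0_j\varphi_j.$$
The random parts have mean square norm at most $M\sigma^2$ in $H^{\alpha+p/2}\subset C^\gamma$. So for a small fixed $\sigma$, both functions have $C^\gamma$ norm at most $\rho$ with probability at least $0.9$. By Proposition 4.2, for a small fixed $\nu$, both $(s,u^0)$ and $(s-\delta,u^1)$ are $\nu$-rough with probability at least $0.9$. We can therefore fix a realization for which both pairs lie in $\Theta$ and $\zeta_{j_*}\ge0$.

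The two profiles differ by $\delta$, and
$$\|u^0-u^1\|_{L^1}\ge c|u^0_{j_*}-u^1_{j_*}|\ge c\delta|j_*|^{1-\gamma}\ge ch^{\gamma\wedge1}.$$
The two fields have the same Fourier coefficients on $y=0$ for $|j|\le N$. For large $A$, their noiseless data therefore differ by at most $MN^\beta e^{-s_-N}\le n^{-1}$. The total variation distance between the two laws of $d$ tends to zero, and the two-point argument gives both bounds. ∎

**Remark 4.5.**

i) With a known flat boundary and full data the rate for $u$ is $(\ln n)^{-\gamma}$, as in [2]. For $\gamma<1$, ignorance of the entire function $S$ costs only a factor $(\ln\ln n)^\gamma$. For $\gamma>1$ the rate saturates, and by Theorem 4.4 it does so for every method.

ii) In case (a) of Theorem 4.3 one prior, independent of $n$, $\gamma$, $\rho$ and $\nu$, is optimal for both unknowns. The optimal rates do not depend on $p$, $\beta$ or $\omega$. Since the lower bound uses constant profiles, an unknown surface is no harder to find, in rate, than an unknown depth.

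iii) The rates are sharp in $L^1$. Interpolation gives $\|S-S^\dagger\|_\infty\le M\delta_n^{\kappa/(\kappa+p)}$, which we do not claim to be optimal. If the profiles lie in a fixed finite-dimensional space, all their norms are equivalent, and Steps 3 and 4 give the rate $\epsilon_n$ for $u$ in $L^2$.

It remains to prove the lemmas. The first is a form of the classical three-ball inequality.

**Lemma 4.6.** *A solution $v$ in $B(a,r_2)$, $r_2\le2r_0$, is a sum of solutions $v_\ell$, $\ell\ge0$, defined in $B(a,2r_0)$ and orthogonal on every ball centred at $a$. They satisfy*
$$\|v_\ell\|_{B(a,r)}\le\tfrac43(r/r')^{\ell+(p+1)/2}\|v_\ell\|_{B(a,r')}\qquad(r,r'\le2r_0).$$
*If $r_1<r_2$ and $r=r_1^\theta r_2^{1-\theta}$ with $0<\theta<1$, then*
$$\|v\|_{B(a,r)}\le\tfrac43\|v\|_{B(a,r_1)}^\theta\|v\|_{B(a,r_2)}^{1-\theta}.\tag{4.7}$$

*Proof.* Separation of variables gives
$$v_\ell(a+r\vartheta)=r^\ell\,{}_0F_1\big(;\ell+\tfrac{p+1}2;-\tfrac{k^2r^2}4\big)\,Y_\ell(\vartheta),$$
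with $Y_\ell$ a spherical harmonic of degree $\ell$. For $kr\le1$ the hypergeometric factor lies in $[3/4,1]$. This gives the first inequality, and Hölder's inequality for the sum over $\ell$ gives the second. ∎

**Lemma 4.7.** *If $S\in\mathcal S'$, $v\in\mathcal B_S$ and $z$ has depth $t>0$ in $\Omega_S$, then*
$$|v(z)|\le Mt^{-(p+1)/2}e^{-cJt}\big(\|v\|_{\Omega_S}+\sqrt n\,\|\mathcal Rv\|\big).$$

*Proof.* Normalize the bracket to $1$ and let $f=v(\cdot,0)$. We use [4, Theorem 4]: if $|\partial^{\mathbf a}f|\le|\mathbf a|!\,M^{|\mathbf a|+1}$ on a ball for all $\mathbf a$, and $\omega$ is a subset of positive measure of the concentric ball of half the radius, then $|f|\le M'\|f\|_{L^1(\omega)}^\theta$ on the smaller ball, with $M'$ and $\theta>0$ independent of $f$. By (2.1) this applies to the periodic lift of $f$, and gives $\|f\|_0\le Me^{-cJ}$. By (3.1) and the Cauchy–Schwarz inequality,
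$$\|v\|^2_{\Omega_{s_0/4}}\le M\sum_je^{s_0|j|/2}f_j^2\le M\|f\|_0\le Me^{-cJ}.$$

Let $\varrho=\min(r_0,\operatorname{dist}(z,\partial\Omega_S))\ge ct$. There is a ball $B(a,r_0)\subset\Omega_S$ with $|z-a|=r_0-\varrho$. It stays in $\Omega_S$ when its centre is moved vertically to $y=0$. A bounded number of applications of (4.7) along this path, with radii $r_0/4$, $r_0/2$ and $r_0$, gives $\|v\|_{B(a,r_0/4)}\le Me^{-cJ}$.

Apply (4.7) once more, with radii $r_0/4$, $r_0-\varrho/2$ and $r_0$. Here $\theta\ge c\varrho$, so $\|v\|_{B(z,\varrho/2)}\le Me^{-cJ\varrho}$. Now use (2.1). ∎

The next two lemmas use the fundamental solution
$$G(x,y)=(2\pi)^{-p}\sum_jg_j(|y|)e^{ij\cdot x}\tag{4.8}$$
of $\Delta+k^2$ on $\mathbb T\times\mathbb R$. Here $g_j(y)=-e^{-\Lambda_jy}/(2\Lambda_j)$ for $|j|>k$. For $|j|\le k$, $g_j$ solves $g''=\Lambda_j^2g$ with $g(0)=0$ and $g'(0)=1/2$. Near the origin $G$ differs from a Euclidean fundamental solution by a smooth function. So $|\partial^{\mathbf a}G(z)|\le M_{\mathbf a}|z|^{1-p-|\mathbf a|}$ on bounded sets, for $|\mathbf a|\ge1$.

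**Lemma 4.8.** *Let $S\in\mathcal S'$, $0<t\le c$ and $z=(x_0,S(x_0)-t)$. There is a field $w$, defined near $\overline\Omega_S$, with*
$$\|w\|_{\Omega_S}\le Mt^{-(p+1)/2},\qquad\|w(\cdot,S)\|_\kappa\le Mt^{-p-1-\kappa},\qquad\partial_y^qw(z)\ge ct^{-p-1}q!\,(c/t)^q\quad(q\ge0).$$

*Proof.* Put $\Gamma=-2(2\pi)^p\partial_y^2G$, $y_0=S(x_0)+t$ and
$$w(x,y)=\Gamma(x-x_0,y_0-y)+\Gamma(x-x_0,y_0+y).$$
The two poles are at distance at least $ct$ from $\Omega_S$, which gives the upper bounds. Further,
$$\partial_y^qw(z)=\sum_{|j|>k}\Lambda_j^{q+1}\big(e^{-2t\Lambda_j}+(-1)^qe^{-2S(x_0)\Lambda_j}\big)+O(M^{q+1}).$$
All terms of the sum are positive. At least $ct^{-p}$ of them have $q+1\le t\Lambda_j\le2(q+1)$, and each of these is at least $\frac12(e^{-4}(q+1)/t)^{q+1}$. For small $t$ they dominate the remainder, uniformly in $q$. ∎

The following is a quantitative form of Runge's method of moving poles. What matters for Theorem 3.2 is that the exponent of the cost is linear in $\delta$.

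**Lemma 4.9.** *Let $S,S'\in\mathcal S'$, $\|S-S'\|_\infty\le\delta$ and $h\le\delta\le r_0/20$. There is a linear map $T$ from $\mathcal B_S$ to the fields on $\Omega_{S'+\delta}$ such that*
$$\sup_{\Omega_{S'+\delta}}|Tv|\le e^{MJ\delta}\|v\|_{\Omega_S},\qquad\sup_{\Omega_{s_0/2}}|Tv-v|\le n^{-1}\|v\|_{\Omega_S}.$$

*Proof.* Let $\|v\|_{\Omega_S}=1$. Let $\chi$ be a fixed smooth function of $(S(x)-|y|)/\delta$, equal to $1$ at depths above $2\delta$ and to $0$ at depths below $\delta$. By (2.1), $F=(\Delta+k^2)(\chi v)$ satisfies $|F|\le\delta^{-M}$. Since $\chi v=G*F$ and $F$ is even,
$$v(z')=\int_UG_{z'}(z)F(z)\,dz\qquad(z'\in\Omega_{s_0/2}).$$
Here $U=\{\delta\le S(x)-y\le2\delta\}$ and $G_{z'}(z)=G(z'-z)+G(\bar z'-z)$, the bar denoting reflection in $y=0$.

For $z=(x,y)\in U$, let $B(a,r_0)$ be the ball above the graph of $S'+2\delta$ that is tangent to it over $x$. Then $|z-a|\le r_0+5\delta\le5r_0/4$. For $z'\in\Omega_{S'+\delta}$, the function $G_{z'}$ is a solution in $B(a,r_0)$ bounded by $\delta^{-M}$. Let $G^N_{z'}$ be the sum of the terms $\ell\le N$ of its expansion about $a$. By (2.1) and Lemma 4.6,
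$$|G^N_{z'}(z)|\le\delta^{-M}\|G^N_{z'}\|_{B(a,r_0+6\delta)}\le\delta^{-M}(1+6\delta/r_0)^N.$$
The ball $B(a,2r_0)$ lies in $\{y>3s_0/4\}$. So if $z'\in\Omega_{s_0/2}$, then $G_{z'}$ is a bounded solution in that ball, and
$$|G_{z'}(z)-G_{z'}^N(z)|\le M\|G_{z'}-G^N_{z'}\|_{B(a,3r_0/2)}\le M(3/4)^N.$$

Define $Tv(z')=\int_UG^N_{z'}(z)F(z)\,dz$, with $N$ a large multiple of $J$. For fixed $z$, the number $G_{z'}^N(z)$ is a bounded linear functional of $G_{z'}\in L^2(B(a,r_0))$, and so is a field as a function of $z'$. Thus $Tv$ is a field. Both bounds follow, because $\delta\ge h$ implies $\delta^{-M}\le J^M\le e^{MJ\delta}$. ∎

**Lemma 4.10.** *Let $(S^\dagger,u^\dagger)$ be $\nu$-rough, and let $B(a,r)\subset\Omega_{S^\dagger}$, $r\le r_0$, be tangent to the graph of $S^\dagger$. Let $v$ be a solution in $B(a,r+\lambda)$, $0<\lambda\le r$, with*
$$\|v\|_{B(a,r+\lambda)}+\|v^\dagger\|_{B(a,r)}\le J^A,\qquad\|v-v^\dagger\|_{B(a,r/4)}\le e^{-J/A}.$$
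*Then $\lambda\le M\ln J/J$ for all $J\ge M$, where $M$ may depend on $A$, $r$ and $\nu$.*

*Proof.* Put $t=A_1\ln J/J$ and $q=\lceil A_2\ln J\rceil$, with constants $A_1,A_2\ge1$ to be chosen. Then $q\ge\ln(1/t)$. We may assume that $\lambda\ge t$.

Let $z$ be given by Definition 2.3 at the point of tangency. Within horizontal distance $t$ of that point, the sphere and the graph differ by $O(t^2)$. Hence $B(z,ct)\subset B(a,r-ct)$ and $B(z,\lambda)\subset B(a,r+\lambda)$. By (4.7), $\|v-v^\dagger\|_{B(a,r-ct)}\le MJ^Ae^{-cJt}$.

Apply (2.1) to $v$ on $B(z,\lambda)$ and to $v-v^\dagger$ on $B(z,ct)$. Dividing by the lower bound $q!(\nu/t)^q$ for $|\partial_y^qv^\dagger(z)|$, we obtain
$$1\le J^{M_2}\Big[\Big(\frac{M_2t}{\nu\lambda}\Big)^q+\Big(\frac{M_2}{\nu}\Big)^qJ^{-cA_1}\Big],$$
where $M_2$ and $c$ do not depend on $A_1$ or $A_2$. Take $A_2=M_2+1$, and then $A_1$ so large that the second term contributes at most $1/2$. If $\lambda\ge eM_2t/\nu$, the first term contributes at most $1/J$, which is a contradiction. ∎

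## 5 Example

We first exhibit priors to which the theory applies. Let $\Pi$ be the law of
$$S=\frac{s_-+s_+}2+a\sum_j\langle j\rangle^{-b}U_j\varphi_j,$$
where the $U_j$ are independent and uniform on $[-1,1]$, $b>\kappa+p$, and $a>0$ is so small that $S\in\mathcal S$. Let $\mathcal S_0$ consist of the series with all $|U_j|\le1/2$. It contains an interval of constants, and its elements satisfy the support condition of Theorem 4.1.

To approximate $S^\dagger-2\delta$ within $\delta$, it suffices to match the $U_j$ with $|j|\le M\delta^{-1/\kappa}$ to within $c\delta$. This has probability at least $\exp(-M\delta^{-p/\kappa}\ln(1/\delta))$, which proves (4.2).

Finally we identify the limit of the posterior in a case where the true boundary leaves no trace in the data. Let $p=1$ and $k=0$, let $\tau$ be fixed, and suppose that $\omega=\mathbb T$. Assume that $v^\dagger$ is generated by finitely many point sources. That is, it is harmonic on the whole cylinder except at points $(x_i,\pm y_i)$ with $y_i>S^\dagger(x_i)$, near which it is unbounded.

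For each $S\in\mathcal S$, the ring domain $\{0<y<S(x)\}$ is conformally equivalent to exactly one straight ring $\{0<y<s(S)\}$. Let
$$\mathcal A=\{S\in\mathcal S:\ S(x_i)\le y_i\text{ for all }i\}.$$

**Proposition 5.1.** *In this setting, for any prior $\Pi$ with support $\mathcal S$, the posterior $\Pi^d$ concentrates on every uniform neighbourhood of the set of maximizers of $s(\cdot)$ over $\mathcal A$.*

*Proof.* By reflection, the conformal map extends to a map of $\Omega_S$ onto $\Omega_s$, where $s=s(S)$. It is bi-Lipschitz by the Kellogg–Warschawski theorem, and restricts to an analytic diffeomorphism of $\{y=0\}$. The singular values of $\mathcal R$ on $\mathcal B_S$ therefore lie between constant multiples of those of the trace maps $\mathcal B_s\to L^2$ and $\mathcal B_s\to H^\beta$. Up to polynomial factors, both are $e^{-s|j|}$, $j\in\mathbb Z$. By (3.6) and (3.7),
$$J^{-2}\mathcal I_n(S)=J^{-2}\sum_{j\in\mathbb Z}(J-2s|j|)_++o(1)\to\frac1{2s(S)}.$$
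By (3.4) and compactness, the convergence is uniform on $\mathcal S$ and the limit is continuous.

Let $S^*$ be a maximizer. For small $t>0$ the profile $(1-t)S^*+ts_-$ passes strictly below the sources, so $\mathcal Q_n$ is bounded on a neighbourhood of it. By (3.3), for every $\varepsilon>0$ the posterior concentrates on profiles with $s(S)\ge s(S^*)-\varepsilon$ and $\mathcal Q_n(S)\le MJ^2$.

It remains to show that a limit $S$ of such profiles, along $n\to\infty$, belongs to $\mathcal A$. As in the proof of Theorem 4.1, the corresponding fields (4.1) converge to $v^\dagger$ locally uniformly on the connected set $\Omega_S\setminus\{(x_i,\pm y_i)\}$. If a source lay in $\Omega_S$, the maximum principle on a small disc around it would bound these fields, and hence $v^\dagger$, near that source. This is impossible, so $S\in\mathcal A$. Letting $\varepsilon\to0$ and using compactness completes the proof. ∎

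The number $s(S)$ is the constant $s$ in the singular value decay $e^{-s|j|}$ of [2]. It does not affect the contraction rate when the operator is known, but here it is exactly what the posterior maximizes: among the operators able to explain the data, the posterior selects the most ill-posed. Maximizing $s(S)$ is the same as minimizing the capacity of the condenser formed by the two boundaries. Domains of minimal condenser capacity are also those selected by best rational approximation [5].

## References

[1] S. Agapiou, S. Larsson and A. M. Stuart. Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems. *Stochastic Process. Appl.* 123, 2013.

[2] S. Agapiou, A. M. Stuart and Y.-X. Zhang. Bayesian posterior contraction rates for linear severely ill-posed inverse problems. arXiv:1210.1563.

[3] G. Alessandrini, E. Beretta, E. Rosset and S. Vessella. Optimal stability for inverse elliptic boundary value problems with unknown boundaries. *Ann. Scuola Norm. Sup. Pisa* 29, 2000.

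[4] J. Apraiz, L. Escauriaza, G. Wang and C. Zhang. Observability inequalities and measurable sets. *J. Eur. Math. Soc.* 16, 2014.

[5] L. Baratchart, H. Stahl and M. Yattselev. Weighted extremal domains and best rational approximation. *Adv. Math.* 229, 2012.

[6] C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11, 2005.

[7] J. T. Dworaczyk and M. I. Español. Marginalization-based regularization for separable nonlinear least squares problems with applications to semi-blind deblurring. arXiv:2611.04846.

[8] D. Gilbarg and L. Hörmander. Intermediate Schauder estimates. *Arch. Rational Mech. Anal.* 74, 1980.

[9] E. Giné and R. Nickl. Confidence bands in density estimation. *Ann. Statist.* 38, 2010.

[10] P. Grisvard. *Elliptic Problems in Nonsmooth Domains.* Pitman, 1985.

[11] B. Knapik and J.-B. Salomond. A general approach to posterior contraction in nonparametric inverse problems. arXiv:1407.0335.

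[12] B. T. Knapik, A. W. van der Vaart and J. H. van Zanten. Bayesian recovery of the initial condition for the heat equation. arXiv:1111.5876.

[13] A. Levin, Y. Weiss, F. Durand and W. T. Freeman. Understanding and evaluating blind deconvolution algorithms. *Proc. CVPR*, 2009.

[14] Y.-H. Lin, G. Nakamura, R. Potthast and H. Wang. Duality between range and no-response tests and its application for inverse problems. arXiv:2004.09308.

[15] D. J. C. MacKay. Bayesian interpolation. *Neural Comput.* 4, 1992.

[16] A. Magra and A. van der Vaart. Efficient Bayesian inference in strictly semi-parametric linear inverse problems. arXiv:2602.00901.

[17] P. Mathé. Bayesian inverse problems with non-commuting operators. arXiv:1801.09540.

[18] R. Nicholson and M. Niskanen. Joint estimation of Robin coefficient and domain boundary for the Poisson problem. arXiv:2108.09152.

[19] R. Potthast, J. Sylvester and S. Kusiak. A 'range test' for determining scatterers with unknown physical properties. *Inverse Problems* 19, 2003.

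[20] A. K. Rasmussen, F. Seizilles, M. Girolami and I. Kazlauskaite. The Bayesian approach to inverse Robin problems. arXiv:2311.17542.

[21] K. Ray. Bayesian inverse problems with non-conjugate priors. arXiv:1209.6156.

[22] A. Spector and F. S. Grant. Statistical models for interpreting aeromagnetic data. *Geophysics* 35, 1970.

[23] M. Trabs. Bayesian inverse problems with unknown operators. arXiv:1801.09894.
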